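# The Approximability of Merge Avoidance: a Hardness and an Algorithmic Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merge avoidance replaces a blockchain transaction by transfers that each have one input and one output. Simoes, Ferreira, Menasche and Campos showed that minimizing the number of transfers is NP-hard. Under other names, the problem is known to be APX-hard and to have a 6/5-approximation. For values written in binary, we prove that no polynomial-time algorithm has ratio 47/46 unless NP ⊆ BPP, and that none has ratio 200/199 unless P = NP. The main tool is an encoding of set packing by integers that adds one number per *packed* set, rather than one per *available* set. We complement these bounds with a deterministic polynomial-time (15/13 + ε)-approximation for every fixed ε > 0.

## 1 Introduction

An observer who sees several coins spent in one transaction can guess that they have one owner. Merge avoidance removes this clue by spending the coins separately. Every transfer carries a fee, so the payer wants few of them.

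Suppose that Bob holds coins of values 6, 5, 3 and 2, and owes 8 to each of two suppliers. If he spends the coins in that order, he splits the second coin and makes five transfers. If he groups 6 with 2 and 5 with 3, four transfers suffice. Simoes et al. [1] proved by a reduction from the partition problem that finding the minimum is NP-hard. Their reduction separates two costs that differ by one transfer. We ask what *fraction* of extra transfers an efficient wallet must accept (Table 1).

| | earlier work | this paper |
|---|---|---|
| ratio excluded unless P = NP | 1 [1]; some constant above 1 [2] | 200/199 |
| ratio excluded unless NP ⊆ BPP | some constant above 1 [2, 4] | 47/46 ≈ 1.0217 |
| ratio achieved | 6/5 [3] | 15/13 + ε ≈ 1.1539 |

*Table 1: Polynomial-time approximability of merge avoidance.*

**Prior art.** The problem is the minimum common integer partition problem for two multisets. Chen, Liu, Liu and Jiang [2] proved it APX-hard and gave ratio 5/4, which Lin and Tong [3] improved to 6/5 through weighted set packing. It is also pure fixed charge transportation with uniform costs, for which Chen, Li and Liang [4] obtained ratio 6/5 + ε and APX-hardness. We know of no explicit inapproximability constant in the literature, and of no ratio below 6/5.

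Our reduction starts from Chan's theorem on constraint satisfaction [5]. It bounds degrees by sampling, in the spirit of [6, 7], and enforces consistency with a variant of the gadget of Lee, Svensson and Thiery [8]. Our algorithm uses exchanges of logarithmic size found by color coding, as in [9, 10]. Its analysis uses computation trees, as Wang, Yu and Yu [11] do for weighted 3-set packing.

**Contributions.** We bound the best ratio from both sides.

***Two percent of extra transfers cannot be avoided unless NP ⊆ BPP (Theorem 1).*** The usual way to express set packing by sums, as in [4], creates a compensating number for each available set. Most of these numbers go unused, and they dilute the gap. We show that, for sets with linearly independent incidence vectors, many copies of an instance can share their compensating numbers so that none is wasted. We then build hard packing instances with few linear dependencies.

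***Ratio 15/13 + ε is achievable (Theorem 2).*** One weighted local search handles groups of three to seven coins and payments at once.

## 2 Merge Avoidance

**Definition 1 (Multi-target merge avoidance [1]).** An instance has input nodes with values $s_i$ and output nodes with values $t_j$. The values are positive integers written in binary, and $\sum_i s_i=\sum_j t_j$. A solution is a nonnegative integer matrix $(m_{i,j})$ with row sums $s_i$ and column sums $t_j$. Its cost is the number of positive entries, and OPT is the least cost.

Let $n$ be the number of nodes. We give the outputs negative signs, so that an instance is a list of nonzero integers with sum zero. A nonempty set of nodes is *balanced* if its sum is zero. If $P$ is the largest number of parts in a partition into balanced sets, then it is well known [2, 4] that

$$\mathrm{OPT}=n-P. \tag{1}$$

Indeed, the components of the support graph of a solution are balanced, so that graph has at least $n-P$ edges. Conversely, a balanced set of $k$ nodes can be settled with at most $k-1$ transfers by repeatedly sending as much as possible from an input to an output. Each transfer exhausts a node, and the last exhausts two.

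A *packing* is a family of pairwise disjoint sets. We write $\nu(\mathcal F)$ for the largest size of a packing contained in $\mathcal F$.

### Hardness of Approximate Merge Avoidance

**Theorem 1.** *Multi-target merge avoidance has no polynomial-time approximation algorithm*

*(a) with ratio 47/46, unless NP ⊆ BPP;*

*(b) with ratio 200/199, unless P = NP.*

We use three published results.

**Fact A (Chan [5]).** Let $G$ be a finite abelian group and $k\ge3$. Let $C$ be a proper subgroup of $G^k$ such that every two coordinates of a uniform element of $C$ are uniform on $G^2$. Consider distributions over constraints $(x_{v_1}-b_1,\dots,x_{v_k}-b_k)\in C$, each on $k$ distinct $G$-valued variables. For every $\eta>0$, it is NP-hard to distinguish the following cases:

- Some assignment satisfies a random constraint with probability at least $1-\eta$.
- Every assignment does so with probability at most $|C|/|G|^k+\eta$.

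**Fact B (Chlebík and Chlebíková [12]; see [13, Theorem 2]).** Given a 4-regular graph $(V,E)$ and an integer $p$, it is NP-hard to distinguish independence number at least $p$ from independence number at most $p-|V|/99$.

**Fact C (Lazebnik and Ustimenko [14]).** For every prime power $q$ and odd $m\ge3$, there is an explicit $q$-regular bipartite graph on $2q^m$ vertices with girth at least $m+5$.

The first lemma is the encoding.

**Lemma 1.** *Fix an integer $k\ge1$. Let $\mathcal F$ be a nonempty family of subsets of $U$, each of size at least two, whose incidence vectors are linearly independent over $\mathbb Q$. Let $1\le p\le|U|$ be an integer. In deterministic polynomial time one can compute an integer $B\ge1$ and a merge avoidance instance such that*

*(i) if $\nu(\mathcal F)\ge p$, then $\mathrm{OPT}\le B|U|$;*

*(ii) $\mathrm{OPT}\ge B\big(|U|+p-\nu(\mathcal F)-(|U|+p)/k\big)$.*

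*Proof.* Apply Fact C with $m=2k+1$ and a prime power $q$ between $|\mathcal F|$ and $2|\mathcal F|$. Split the graph into perfect matchings and keep $|\mathcal F|$ of them. This gives a bipartite graph $\Gamma$ with sides $I,J$ of polynomial size $B$ and with no cycle of length at most $2k$. Color the matchings by the members of $\mathcal F$, so that each vertex has exactly one edge of each color.

Introduce unknowns $x_{i,u}$ for $(i,u)\in I\times U$ and $z_j$ for $j\in J$. For each edge $ij$, of color $O$, impose

$$z_j+\sum_{u\in O}x_{i,u}=0. \tag{2}$$

Let $W$ be the space of rational solutions. Create a node $(i,u)$ of value $x_{i,u}$ for each pair, and $p$ nodes of value $z_j$ for each $j$. Call these $n'=B(|U|+p)$ nodes *ordinary*. The sum of a set $X$ of ordinary nodes is a linear form $\Lambda_X$ in the unknowns.

Compute an integer basis $w_0,w_1,\dots$ of $W$ by Gaussian elimination. Let $K$ be one more than $n'$ times the largest absolute entry of the basis. Give the unknowns the values of the vector $\sum_a K^aw_a$, which have polynomial length. Since $|\Lambda_X(w_a)|<K$ for all $a$, the set $X$ has sum zero only if $\Lambda_X$ vanishes on all of $W$.

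*Claim. Every nonempty set $X$ of at most $k$ ordinary nodes with sum zero contains $\{i\}\times O$ for some $i\in I$ and $O\in\mathcal F$.*

Since $\Lambda_X$ vanishes on $W$, it is a combination of the left sides of (2). Let $y_e$ be the coefficient of edge $e$, and let $O_e$ be its color. Not all $y_e$ are zero. Comparing coefficients gives

$$\sum_{e\ni i}y_e\mathbf 1_{O_e}=\mathbf 1_{\{u:(i,u)\in X\}}\quad(i\in I),\qquad \sum_{e\ni j}y_e\ge0\quad(j\in J). \tag{3}$$

By linear independence, if some edge at $i$ has $y_e\neq0$, then $X$ contains a node $(i,u)$. So the edges with $y_e\ne0$ touch at most $k$ vertices of $I$. By the girth bound they form a forest.

Direct the negative edges from $I$ to $J$, and the positive edges from $J$ to $I$. Some vertex of this forest has an incoming edge and no outgoing edge. It cannot lie in $J$, since all its edges would be negative, contrary to (3). So it is a vertex $i\in I$ whose edges in the forest are all positive. If $O$ is the color of one of them, (3) gives $\{i\}\times O\subseteq X$. This proves the claim.

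In particular, no ordinary node has value zero. If the ordinary nodes have nonzero sum, add one *closing* node that cancels it. This completes the instance.

For (i), take a packing of $p$ sets. For each edge $ij$ whose color $O$ is in the packing, combine $\{i\}\times O$ with one node of value $z_j$. Each $j$ is needed exactly $p$ times, so we obtain $Bp$ disjoint balanced sets. If there is a closing node, the remaining nodes form one more balanced set. By (1), $\mathrm{OPT}\le n'-Bp=B|U|$.

For (ii), take any partition into balanced sets, and consider the parts that avoid the closing node. At most $n'/k$ of them have more than $k$ nodes. By the claim, at most $B\nu(\mathcal F)$ have at most $k$ nodes. A closing node adds one node and accounts for one part. Hence $\mathrm{OPT}\ge n'-B\nu(\mathcal F)-n'/k$. ∎

The second lemma supplies independent families whose packing gap is large relative to $|U|$.

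**Lemma 2.** *There is a randomized polynomial-time reduction from an NP-hard promise problem with the following output: a positive multiple $M$ of $10^5$, and a family $\mathcal F$ as in Lemma 1 with $20M\le|U|\le23.001M$. With probability at least $9/10$, a yes-instance gives $\nu(\mathcal F)\ge0.9999M$, and a no-instance gives $\nu(\mathcal F)<0.499M$.*

*Proof.* Take five nonzero, pairwise non-proportional linear forms on $\mathbb F_4^2$. Let $C\subseteq\mathbb F_4^5$ be the set of their 16 value vectors. Every two coordinates of $C$ are uniform, and $|C|/4^5=1/64$. The five kernels partition the nonzero vectors of $\mathbb F_4^2$, so

$$\text{two distinct tuples in a coset of } C \text{ agree in exactly one coordinate.} \tag{4}$$

Take an instance of Fact A for $C$ with $\eta=10^{-5}$. Let it have $N$ variables, and put $M=10^5N$.

*Construction.* Sample $M$ constraints independently, one after another. Divide the occurrences of each variable, in order of arrival, into consecutive groups of five, the last possibly smaller. Call each group a *cell*, and give its occurrences distinct *slots* $i\in\mathbb F_5$. There are between $M$ and $M+N$ cells.

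Identify the four possible values of a variable with the *labels* $0,1,2,3\in\mathbb F_5$ in any way. Each cell has its own 20 ground elements, which are the nonconstant affine maps $f:\mathbb F_5\to\mathbb F_5$. Its *blocks* are the sets

$$D(i,a)=\{f:f(a)=i\}.$$

For distinct slots $i,i'$, the blocks $D(i,a)$ and $D(i',a')$ are disjoint exactly when $a=a'$.

For each sampled constraint and each of its 16 satisfying tuples $(a_1,\dots,a_5)$, create one set. It is the union of the five blocks $D(i_j,a_j)$, where the $j$-th block lies in the cell of the constraint's $j$-th occurrence and $i_j$ is the slot of that occurrence.

By (4), a packing has at most one set per constraint. Sets of a packing that use the same cell therefore use different slots, and so use the same label there. Conversely, any labeling of the cells gives a packing with one set per satisfied constraint. Thus $\nu$ is the largest number of sampled constraints satisfied by a labeling of the cells.

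*Yes-instances.* A good assignment violates at most $10^{-5}M$ sampled constraints in expectation. By Markov's inequality, $\nu\ge0.9999M$ with probability at least $9/10$.

*No-instances.* Before sampling, give independent uniform labels to the first $M$ potential cells of each variable. Let $Z$ be the number of sampled constraints that these labels satisfy.

Condition on the labels and on the constraints sampled so far. For each variable, the cell of its next occurrence is determined. The labels of these cells form an assignment to the original variables. So the next constraint is satisfied with probability at most $1/64+\eta$, and

$$\mathbb E[64^Z]\le\big(1+63(1/64+\eta)\big)^M\le1.986^M.$$

Given the sample, the random labels agree with an optimal labeling on all cells in use with probability at least $4^{-M-N}$. Hence $\mathbb E[64^Z]\ge4^{-M-N}\,\mathbb E[64^\nu]$. Since $64^{0.499}>7.966$,

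$$\Pr[\nu\ge0.499M]\le4^N(7.944/7.966)^M\le4^N\,0.998^M<1/10.$$

*Linear dependencies.* Suppose that $\sum_O y_O\mathbf 1_O=0$. In a given cell, let $b(i,a)$ be the sum of $y_O$ over the sets built with the block $D(i,a)$. In particular, $b(i,4)=0$. For every nonconstant affine map $f$,

$$\sum_{a\in\mathbb F_5}b(f(a),a)=0.$$

Summing over the five maps of slope 1 shows that $b$ has total zero. Put $R_i=\sum_a b(i,a)$ and $K_a=\sum_i b(i,a)$. The four maps with $f(a)=i$ cover each pair $(i',a')$ with $i'\ne i$ and $a'\ne a$ exactly once. Summing over them gives

$$5b(i,a)=R_i+K_a.$$

Taking $a=4$ gives $R_i=0$. Therefore $b(i,a)=K_a/5$, with $K_0+K_1+K_2+K_3=0$. So $b$ lies in a space of dimension three in each cell.

The functions $b$ determine $y$. To see this, fix a constraint, and let $b_j(a)$ be the value of $b$ at its $j$-th occurrence and label $a$. By (4), the set $O$ of the tuple $(a_1,\dots,a_5)$ satisfies

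$$\sum_j b_j(a_j)=4y_O+\sum_a b_1(a).$$

The space of dependencies thus has dimension at most $3(M+N)$.

Choose a maximal linearly independent subfamily, and add a new private element to each set outside it. The resulting family is linearly independent and has the same packings. Its ground set satisfies $20M\le |U|\le23(M+N)\le23.001M$. ∎

*Proof of Theorem 1.* In both parts we use Lemma 1 with $k=10^5$.

(a) Take the family of Lemma 2 and $p=0.9999M$, so that $|U|+p\le25M$. With probability at least $9/10$, a yes-instance gives $\mathrm{OPT}\le B|U|$, and a no-instance gives

$$\mathrm{OPT}\ge B(|U|+0.5009M-0.00025M)>\tfrac{47}{46}B|U|.$$

The last step uses $|U|/46<0.5001M$. A 47/46-approximation distinguishes the two cases, which puts NP inside BPP.

(b) Take an instance of Fact B. A regular bipartite component has independence number half its order, so we delete these components and lower $p$ accordingly. The instance is now trivial unless $p$ lies between 1 and the number of remaining vertices.

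Let $U$ be the set of remaining edges. Let $\mathcal F$ contain, for each remaining vertex, the set of its incident edges. Packings correspond to independent sets. A linear dependency has opposite coefficients at the ends of each edge, so it vanishes because every component has an odd cycle. Lemma 1 therefore applies, with $|U|\le2|V|$. A yes-instance gives $\mathrm{OPT}\le B|U|$, and a no-instance gives

$$\mathrm{OPT}\ge B\big(|U|+|V|/99-3|V|/10^5\big)>\tfrac{200}{199}B|U|.\qquad∎$$

## 3 Local Search

We first settle equal inputs and outputs against each other. This is safe [2, 4]: if such a pair lies in two different parts of an optimal partition, replace those parts by the pair and the rest of their union. Each removal thus lowers OPT by exactly one. From now on, every balanced set has at least three nodes.

Call a balanced set *small* if it has at most seven nodes. Give small sets of sizes $3,4,5,6,7$ the weights

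$$w=5,\ 3,\ 2,\ 1,\ 1,$$

and extend $w$ additively to families. The algorithm maintains a packing $\mathcal S$ of small sets. For a family $X$, let $N(X)$ consist of the members of $\mathcal S$ that meet a member of $X$. Let $L$ be a sufficiently large constant depending on ε. Logarithms are to base 2 unless marked otherwise.

**Definition 2.** A *move* is a packing $X$ of at most $L\log n$ small sets that can be ordered so that, for every split into a prefix and a suffix, at most $L$ members of $\mathcal S$ meet both. It is *improving* if $w(X)>w(N(X))$.

**Lemma 3.** *A packing with no improving move can be found in deterministic polynomial time.*

*Proof.* Put $k=\min\{n,\lfloor7L\log n\rfloor\}$. By [15], in time $2^{O(k)}\mathrm{poly}(n)$ we can list colorings of the nodes with $k$ colors such that every set of at most $k$ nodes gets distinct colors in one of them.

For each coloring, form an acyclic digraph. Its states are pairs $(K,R)$, where $K$ is a set of colors and $R\subseteq\mathcal S$ has size at most $L$. A step chooses a small set $O$ whose colors are distinct and outside $K$, and earns $w(O)-w(N(\{O\})\setminus R)$. It adds the colors of $O$ to $K$, and replaces $R$ by any subset of $R\cup N(\{O\})$ of size at most $L$. This digraph has polynomial size.

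A path from $(\emptyset,\emptyset)$ selects a packing $X$ and pays for each member of $N(X)$ at least once. If its earnings are positive, exchanging $N(X)$ for $X$ increases $w(\mathcal S)$. An improving move gives such a path for some coloring: keep in $R$ the sets that meet both the prefix and the suffix. Start from the empty packing, and exchange while a positive path exists. There are at most $2n$ exchanges, since $w(\mathcal S)\le2n$. ∎

The algorithm settles each set of the final packing $\mathcal S$ separately, and then settles the remaining nodes. Its cost is at most $n-|\mathcal S|$.

### Approximation Result

**Theorem 2.** *For every fixed $\varepsilon>0$, multi-target merge avoidance has a deterministic polynomial-time $(15/13+\varepsilon)$-approximation.*

Let $\mathcal Q$ consist of the small parts of an optimal partition. Let $G$ be the bipartite intersection graph of $\mathcal S$ and $\mathcal Q$, where a common set appears on both sides. We write $A$ for members of $\mathcal S$, $O$ for members of $\mathcal Q$, and $\sim$ for adjacency.

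The graph has at most $n$ vertices. The degree of a set is at most its size, so a ball of radius $d$ has at most $8^d$ vertices. No $O$ is isolated, since it would form an improving move. Put $T=\lceil36/\varepsilon\rceil$ and $\theta=\varepsilon/28$.

An *unfolding* is a finite graph whose vertices are copies of vertices of $G$ and whose edges are copies of edges of $G$, subject to two conditions. The neighbors of any vertex are copies of distinct vertices. Each copy of a set $O$ is adjacent to a copy of every $A\sim O$. The *cost* of an unfolding is the total weight of its $\mathcal S$-copies minus that of its $\mathcal Q$-copies. The next lemma and the recursion after it appear, for trees, in [11, Section 5].

**Lemma 4.** *If an unfolding has negative cost, then some $X\subseteq\mathcal Q$, all of whose members have copies in it, satisfies $w(X)>w(N(X))$.*

*Proof.* Let $f$ count the copies of each vertex. The two conditions give $f(A)\ge f(O)$ whenever $A\sim O$. Put $X_i=\{O:f(O)\ge i\}$. Then $N(X_i)\subseteq\{A:f(A)\ge i\}$, so $\sum_{i\ge1}\big(w(N(X_i))-w(X_i)\big)$ is at most the cost. ∎

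For each edge $AO$, set $g_0(O,A)=0$ and

$$c_t(A,O)=w(A)-\sum_{O'\sim A,\;O'\ne O}g_t(O',A),$$

$$g_{t+1}(O,A)=\max\Big\{0,\;w(O)-\sum_{A'\sim O,\;A'\ne A}c_t(A',O)\Big\}.$$

These numbers are realized by rooted trees of copies. The tree of $c_t(A,O)$ joins a copy of $A$ to the trees of the terms in its sum, and has cost $c_t(A,O)$. The tree of $g_t(O,A)$ is empty if that number is zero. Otherwise it joins a copy of $O$ to the trees of the terms in its sum, and has cost $-g_t(O,A)$.

Joining a copy of $A$ to the trees of all the $g_t(O,A)$ gives an unfolding of radius at most $2t$. Let $t\le T$ and $L\ge7\cdot8^{2T}$. Every subfamily of $\mathcal Q$ within distance $2t$ of $A$ is then a move, so Lemma 4 gives $\sum_{O\sim A}g_t(O,A)\le w(A)$.

By induction, the integers $g_t$ are nondecreasing in $t$. Their total is at most $2n$ for $t\le T$. So for some $t<T$, the functions $g_t$ and $g_{t+1}$ differ on at most $2n/T$ edges. Fix this $t$ and drop the subscript. Call $O$ *stable* if it lies on none of these edges. Define

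$$\rho(A)=w(A)-\sum_{O\sim A}g(O,A),\qquad \sigma(O)=\sum_{A\sim O}c(A,O)-w(O).$$

Then $0\le\rho(A)\le w(A)$ and $\rho(A)=c(A,O)-g(O,A)$. For stable $O$ we have $g(O,A)=\max\{0,c(A,O)-\sigma(O)\}$, and therefore

$$\rho(A)=\min\{c(A,O),\sigma(O)\},\qquad w(O)=\sum_{A\sim O}\big(g(O,A)+\rho(A)\big)-\sigma(O). \tag{5}$$

An edge at a stable $O$ is *tight at level $h$* if $\rho(A)=\sigma(O)=h$. On the other edges at $O$, we have $\rho(A)<\sigma(O)$ and $g(O,A)=0$. Let $H_h$ be the graph formed by the tight edges at level $h$. These graphs are vertex-disjoint.

**Lemma 5.** *For $h\ge1$, $|E(H_h)|\le(1+14\theta)|V(H_h)|$.*

*Proof.* We adapt the layered growth in [9, Lemma 3.8]. Put $d=4T+2$, and choose an integer $\beta\ge1$ with $(1+\theta)^\beta\ge8^d/\theta$.

Let $U_0$ consist of one vertex of $H_h$, and let $U_j=\emptyset$ for $j<0$. Obtain $U_{i+1}$ by adding to $U_i$ those of its $H_h$-neighbors whose $G$-distance from $U_{i-\beta}$ exceeds $d$. Stop at the first $i$ with $|U_{i+1}|<(1+\theta)|U_i|$. Then $i\le\log_{1+\theta}n$. The set $U_i$ has at most

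$$\theta|U_i|+8^d|U_{i-\beta}|\le2\theta|U_i|$$

outside neighbors in $H_h$, so at most $14\theta|U_i|$ edges of $H_h$ leave it. We show that it spans at most $|U_i|$ edges of $H_h$. Deleting $U_i$ from $H_h$ and repeating then proves the lemma.

Suppose that it spans more. The *layer* of a vertex is the first $j$ for which it lies in $U_j$. Vertices of $U_i$ at $G$-distance at most $d$ have layers differing by at most $\beta$. Give each vertex outside $U_0$ a parent among its $H_h$-neighbors in earlier layers. At least two spanned edges lie outside the resulting tree. Let $K$ consist of two such edges and the tree paths from their ends to the root. Then $|E(K)|=|V(K)|+1$, and $K$ has at most four vertices per layer.

For each vertex of $K$, consider each incident edge $AO$ of $G$ that is not in $K$. Attach to the vertex a fresh tree: that of $g(O,A)$ if the vertex is $A$, and that of $c(A,O)$ if it is $O$. The result is an unfolding. A vertex $A$ with its trees costs $h+\sum_{O:\,AO\in E(K)}g(O,A)$. A vertex $O$ with its trees costs $h-\sum_{A:\,AO\in E(K)}c(A,O)$. Since $c-g=h$ on the edges of $K$, the total cost is

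$$h\big(|V(K)|-|E(K)|\big)<0.$$

Lemma 4 gives a family $X$ within distance $2T$ of $K$ with $w(X)>w(N(X))$. Assign to each member the layer of a nearest vertex of $K$, and sort $X$ by layer. Each layer has at most $4\cdot8^{2T}$ members, so $|X|\le L\log n$ for large $L$. Members with a common neighbor have layers differing by at most $\beta$. Hence at most $28(\beta+1)8^{2T}$ sets of $\mathcal S$ meet both sides of any split. For large $L$, the family $X$ is an improving move, a contradiction. ∎

*Proof of Theorem 2.* Give each $O$ a *demand* of 6, 10, 14 or 18, according as $w(O)$ is 1, 2, 3 or 5. Its demand is at least $30-4|O|$. We meet the demands with the constants of Table 2.

| $h$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\pi_h$ | 2 | 3 | 5 | 6 | 8 | 8 |
| $\lambda_h$ | 4 | 4 | 3 | 3 | 2 | 2 |
| $\mu_h$ | 0 | 1 | 1 | 2 | 0 | 2 |
| $\alpha_h$ | 4 | 4 | 3 | 5/2 | 2 | 2 |
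| $\kappa_h$ | – | 3 | 5/2 | 2 | 2 | 8/5 |

*Table 2: Charging constants.*

A set $A$ with $\rho(A)=h$ pays $\pi_h+\lambda_h\,g(O,A)$ to each neighbor $O$, and pays $\mu_h$ into a fund. A stable $O$ with $m\ge1$ tight edges at level $h$ draws $(m-1)\mu_h$ from the fund. All these amounts are integers. By Lemma 5, the deficit of the fund is at most

$$\sum_{h\ge1}\mu_h\big(|E(H_h)|-|V(H_h)|\big)\le28\theta n=\varepsilon n.$$

*Each $A$ pays at most 26.* Its total payment is at most $|A|\pi_h+\lambda_h(w(A)-h)+\mu_h$. This takes the following values for $h=0,\dots,w(A)$.

| size of $A$ | values |
|---|---|
| 3 | 26, 26, 25, 26, 26, 26 |
| 4 | 20, 21, 24, 26 |
| 5 | 18, 20, 26 |
| 6 | 16, 19 |
| 7 | 18, 22 |

*Each stable $O$ receives its demand.* First suppose that $O$ has a tight edge, at level $h$. By (5), $w(O)$ is a sum of one term per edge. The term is $g$ for one chosen tight edge, $g+h$ for every other tight edge, and $\rho(A)<h$ for every remaining edge. Table 2 satisfies

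$$\lambda_h\ge\alpha_h,\qquad \pi_h+\mu_h\ge\alpha_hh,\qquad \pi_j\ge\alpha_hj\quad(j<h).$$

So $O$ receives at least $\lceil\pi_h+\alpha_hw(O)\rceil$.

Now suppose that $O$ has no tight edge. Choose a neighbor with the largest value of $\rho$, and call that value $h$. Since $\sigma(O)\ge h+1$, (5) shows that $\rho$ sums to at least $w(O)+1$ over the other neighbors. In particular, $h\ge1$. As $\pi_j\ge\kappa_hj$ for $j\le h$, the set $O$ receives at least $\lceil\pi_h+\kappa_h(w(O)+1)\rceil$.

The two bounds take the following values for $w(O)=1,2,3,5$. All of them meet the demands.

| $h$ | some tight edge | no tight edge |
|---|---|---|
| 0 | 6, 10, 14, 22 | – |
| 1 | 7, 11, 15, 23 | 9, 12, 15, 21 |
| 2 | 8, 11, 14, 20 | 10, 13, 15, 20 |
| 3 | 9, 11, 14, 19 | 10, 12, 14, 18 |
| 4 | 10, 12, 14, 18 | 12, 14, 16, 20 |
| 5 | 10, 12, 14, 18 | 12, 13, 15, 18 |

The unstable sets have total demand at most $36n/T\le\varepsilon n$. An optimal part $O$ with eight or more nodes has $30-4|O|<0$. Summing over all $P$ optimal parts therefore gives

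$$30P-4n\le26|\mathcal S|+2\varepsilon n.$$

Equivalently, $13(n-|\mathcal S|)\le15(n-P)+\varepsilon n$. Since $\mathrm{OPT}=n-P\ge2n/3$, the cost is at most $(15/13+\varepsilon)\mathrm{OPT}$. Restoring the equal pairs preserves this bound. ∎

***Discussion.*** Unless NP ⊆ BPP, the approximation threshold of merge avoidance lies between 47/46 and 15/13. Its exact value remains open. Both results concern the worst case. The hard instances have values of polynomial bit length, and we make no claim for values bounded by a polynomial. The exponent in the algorithm's running time grows quickly as ε decreases, so the algorithm is not practical as it stands.
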